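# Unfolding Large Margin DAGs into Decision Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

A Decision Directed Acyclic Graph (DDAG) distinguishes $N$ classes with $N(N-1)/2$ hyperplanes, and unfolds into a tree with $2^{N-1}$ leaves. We ask how small the tree can be made if the classes are pairwise separated with margin $\gamma$ and the tree may use any hyperplanes. The usual margin argument gives $N^{O(1/\gamma^2)}$ leaves. We show that, for $N\ge\gamma^{-2}$, the optimal exponent of $N$ is

$$\min\{\gamma^{-2},\ \gamma^{-1}+(\gamma^{-1}\log N)^{2/3}\},$$

up to a factor $O(\log(1/\gamma))$. Thus tree size is governed by $1/\gamma$, and not by the capacity $1/\gamma^2$, unless the number of classes is enormous. The upper bound holds in every dimension. We also exhibit a distribution on which the DDAG makes no errors, while every tree of subexponential size has error at least $1/3$.

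## 1 Introduction

A hyperplane that separates two classes says nothing about a third. This makes it hard to arrange one-versus-one (1-v-1) classifiers in a tree, because the other classes may continue down both branches. The DDAG of Platt, Cristianini and Shawe-Taylor [9] avoids the difficulty by letting branches merge. Those authors present it as a more economical form of the perceptron decision tree [1], and bound its generalization error in terms of margins. We ask how much of the economy remains when the margins are large.

Earlier comparisons do not answer this. Daniely, Sabato and Shalev-Shwartz [2] show that 1-v-1 classifiers are more expressive than trees with one leaf per class. Papageorgiou et al. [8] count the hyperplanes needed for classes with random Gaussian centers. Grigoriev, Karpinski and Yao [5] prove that ternary decision trees for the maximum of $N$ numbers have exponential size. Their example becomes easy with a margin: $O(N/\gamma)$ leaves then suffice (Section 4).

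For general 1-v-1 classifiers, the best dimension-free bound we know from existing methods is $N^{O(1/\gamma^2)}$. It follows from the perceptron argument [7], and has the form of the covering number bounds for linear classes [12]. Such a tree estimates the outputs of all the classifiers. We will see that finding only the winner is quadratically cheaper in the exponent.

Section 2 defines the problem and Section 3 states the bounds. Section 4 constructs the tree, and Section 5 compares the resulting regimes. The proofs are in the Appendix.

## 2 Decision DAGs and Trees

**Definition 1** *A* pairwise system *on $N$ classes is a family of affine functions $f_{jk}(x)=\langle w_{jk},x\rangle-\theta_{jk}$ on a Hilbert space, with $f_{kj}=-f_{jk}$ and $\|w_{jk}\|\le1$. Its* regions *at margin $\gamma$ are*

$$R_j=\{x:\|x\|\le1,\ f_{jk}(x)\ge\gamma\text{ for all }k\ne j\}.$$

A DDAG on these classifiers returns $j$ throughout $R_j$, in any order of the classes. Any $N$ convex subsets of the unit ball at pairwise distance at least $2\gamma$ lie in the regions of some system. Our results therefore also concern binary space partitions of separated convex sets.

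**Definition 2** *A* perceptron tree *is a binary tree with an arbitrary open or closed halfspace test at each internal node and a class at each leaf. It is* correct *if it returns $j$ throughout $R_j$, for every $j$. Let $S(N,\gamma)$ be the least $S$ such that every system on $N$ classes has a correct tree with at most $S$ leaves.*

Unfolding the DDAG gives $S(N,\gamma)\le2^{N-1}$. The function $S$ is nondecreasing in $N$ and nonincreasing in $\gamma$. By projecting onto the span of the $w_{jk}$, we may work in finite dimension. Logarithms are natural, and all implied constants are absolute.

## 3 Analysis of Tree Size

**Theorem 1** *There are constants $c,C,\gamma_0>0$ such that, for $\gamma\le\gamma_0$ and $N\ge\gamma^{-2}$,*

$$N^{cD}\le S(N,\gamma)\le N^{CD\log(1/\gamma)},\qquad D=\min\left\{\frac1{\gamma^2},\ \frac1\gamma+\Big(\frac{\log N}\gamma\Big)^{2/3}\right\}.$$

*Moreover $S(N,\gamma)\le N^{C/\gamma^2}$.*

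**Proof**: see Appendix. □

For $N\le\gamma^{-2}$, monotonicity gives $\log S(N,\gamma)=O(\gamma^{-1}\log^2(1/\gamma))$. Trees with $2^{o(N)}$ leaves therefore exist once $\gamma$ is much larger than $(\log^2N)/N$. This is nearly the right threshold.

**Theorem 2** *If $100\le N\le1/\gamma$, then $S(N,\gamma)\ge\frac12e^{N/20}$.*

**Proof**: see Appendix. □

The lower bounds of both theorems hold already for finite training samples with margin $\gamma/2$. At a somewhat smaller margin, even approximating the DDAG is expensive.

**Theorem 3** *For large $N$ and $\gamma=N^{-3/2}/4$, there are a system and a distribution on its regions for which every perceptron tree with at most $e^{N/100}$ leaves has error at least $1/3$.*

**Proof**: see Appendix. □

## 4 The unfolding algorithm

We describe the tree as a procedure that tests an input $x\in R_{j^*}$. Its basic step is a *list*: a finite sequence of halfspace tests, run until one succeeds. Write $\ell=\log N$. The other parameters are fixed in Section 6.1.

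**Selection.** Let $g_1,\dots,g_N$ be affine, with $|g_k(x)|\le B$. For $i=1,2,\dots$, test $g_k(x)\ge B-i\gamma/2$ for every $k$. The first success gives $k$ with $g_k(x)\ge\max_jg_j(x)-\gamma/2$. This list has length $O(N+NB/\gamma)$. It is already a correct tree when $f_{jk}=g_j-g_k$.

**Calibration.** The procedure keeps one estimate $y$ of $x$, initially $0$. Given vectors $e_j$ of norm at most one and probability weights $p_j$, calibration moves $y$ until

$$\sum_jp_j\exp(\xi_j^2)\le2,\qquad\text{where }\xi_j=\langle e_j,x-y\rangle/\sigma.\tag1$$

The weights may depend on the current $y$. Lemma 5 implements this step.

We first calibrate on the $w_{jk}$ with uniform weights. This gives $|f_{jk}(x)-f_{jk}(y)|\le\varepsilon$, where $\varepsilon=2\sigma\sqrt\ell$. We discard every $j$ with $f_{jk}(y)<\gamma-\varepsilon$ for some $k\ne j$. The class $j^*$ remains, and any two remaining classes satisfy

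$$|f_{jk}(x)|\le2\varepsilon.\tag2$$

From now on, only remaining classes are considered.

The procedure builds an affine function $G_j$ for each class, always keeping $G_{j^*}(x)\ge0$. We call such a family *valid*, and write $d_j=\nabla G_j$. To calibrate on $G$ is to take $e_j=d_j/\|d_j\|$, or $e_j=0$ if $d_j=0$. The aim is to drive the values $G_j(x)$ down linearly in the number of rounds, while the gradients grow only like its square root. A coarse estimate $y$ then suffices to see the decrease.

**Level 0.** The inputs are probability weights $p_j$ and shift vectors $z_j$. Start with $G_j=0$ and with $U$ the set of all classes. While $p(U)>1/2$, perform the following *round*, in which $\mathbb E$ averages over $p$ conditioned on $U$.

1. For $j,k\in U$, put
$$s_j=\mathbb E_kf_{jk},\qquad r_{jk}=f_{jk}-s_j+s_k,\qquad v_{jk}=\nabla r_{jk},\qquad c_k=\mathbb E_j\langle z_j+4Ad_j,v_{jk}\rangle.$$
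2. Select $k\in U$ maximizing $s_k(x)-c_k$ to within $\gamma/2$.
3. Run the list of tests $f_{kj}(x)\le0$, $j\ne k$. If none succeeds, halt the entire procedure with output $k$.
4. For each $j\in U$, add $\eta(r_{jk}+c_j-c_k-\gamma/2)$ to $G_j$.
5. Calibrate on $G$ with weights $p$. Remove from $U$ every $j$ with $G_j(y+z_j)+\frac32A\|d_j\|^2\le-1$.

Finally, reset $G_j=0$ for $j\in U$, and return $G$.

Step 3 halts exactly when $k=j^*$. The splitting of $f_{jk}$ into a score difference and a cyclic remainder is the one used for ranking by Jiang et al. [6]. The offsets $c_k$ will cancel the average first-order growth of $\|d_j\|^2$, whichever $k$ is selected.

**Level $i+1$.** The inputs are again $(p,z)$. Write $A_i=A-i\delta$.

1. Run level $i$ on $(p,z)$, obtaining $G$.
2. Whenever $A_i\|d_j\|^2>4M_i$, scale $G_j$ down so that $A_i\|d_j\|^2=M_i$.
3. Calibrate on $G$ with weights $p'_j\propto p_j\exp(u_j)$, where $u_j=G_j(y+z_j)+(A_i-\delta/2)\|d_j\|^2$. Then fix $u$ and $p'$.
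4. Run level $i$ with weights $p'$ and shifts $z_j+2A_{i+1}d_j$, obtaining $G'$.
5. Return $G+(1-\beta)G'$.

The whole procedure is level $L$, with uniform weights and zero shifts.

Exponential weights for skew-symmetric games go back to Grigoriadis and Khachiyan [4], whose algorithm reads a whole column of payoffs in each round. A small tree cannot afford this, so our weights use $y$ in place of $x$. The doubling ensures that the resulting errors accumulate over only $L$ levels.

## 5 Comparisons and Conclusions

| Number of classes | $\log S(N,\gamma)$ | Gap between the bounds |
|---|---|---|
| $N\le1/\gamma$ | $N$ | constant |
| $N\ge\gamma^{-2}$ and $\log N\le\gamma^{-1/2}$ | $\gamma^{-1}\log N$ | $O(\log(1/\gamma))$ |
| $\gamma^{-1/2}\le\log N\le\gamma^{-2}$ | $\gamma^{-2/3}\log^{5/3}N$ | $O(\log(1/\gamma))$ |
| $\log N\ge\gamma^{-2}$ | $\gamma^{-2}\log N$ | constant |

Table 1: Worst-case size of the smallest correct tree. The DDAG has $N(N-1)/2$ nodes in every row.

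In the first row of Table 1, plain unfolding is optimal up to a constant in the exponent. In the last row, the same is true of the perceptron argument. Between them, the algorithm of Section 4 is nearly optimal. Its hyperplanes lie in the span of the $w_{jk}$, so with a kernel it needs no new support vectors.

Our bounds concern the size of the tree, and we make no claim about the time needed to build it. The factor $\log(1/\gamma)$ remains open. So does the size needed for constant error: for $N$ polynomial in $1/\gamma$, Theorems 1 and 3 place its worst-case logarithm between $\gamma^{-2/3}$ and $\gamma^{-1}$, up to logarithmic factors.

## 6 Appendix: Proofs of the Theorems

### 6.1 The upper bound

Give each outcome of each list a *cost*, so that $\sum e^{-\text{cost}}\le1$ within every list. Suppose every input in $\bigcup_jR_j$ halts correctly at total cost at most $B$. By Kraft's inequality, these inputs have at most $e^B$ distinct runs. Deleting unused branches leaves a correct tree with at most $e^B$ leaves. Outside calibration, a list with $n$ outcomes is charged $\log n$.

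We quote a consequence of the majorizing measure theorem.

**Theorem 4** (Talagrand [11]) *There is a constant $K$ with the following property. For every seminorm $\psi$ on $\mathbb R^n$ there are vectors $b_1,b_2,\dots$ such that $\psi(z)\le\sup_i\langle b_i,z\rangle$ for all $z$, and $\|b_i\|\le K\,\mathbb E\psi(g)/\sqrt{\log(i+1)}$. Here $g$ is a standard Gaussian vector.*

**Lemma 5** *Calibration can be implemented so that any $m$ calls along a run have total cost $O(\sigma^{-2}+m)$.*

**Proof** Consider the Orlicz seminorm

$$\psi(z)=\inf\Big\{r>0:\sum_jp_j\exp(\langle e_j,z\rangle^2/r^2)\le2\Big\}.$$

Put $V=\sum_jp_j\exp(\langle e_j,g\rangle^2/4)$, so that $V\ge1$ and $\mathbb EV\le\sqrt2$. Jensen's inequality gives $\psi(g)^2\le4\max(1,\log_2V)\le4V$. Hence $\mathbb E\psi(g)\le3$.

Take the nonzero $b_i$ from Theorem 4, and run the list

$$\langle b_i/\|b_i\|,\,x-y\rangle>\tau_i,\qquad\tau_i=\sigma\sqrt{\log(i+1)}/(3K).$$

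If no test succeeds, then $\psi(x-y)\le\sigma$, which is (1). Charge $\log2$ and return. If test $i$ succeeds, charge $3\log(i+1)$, add $\tau_ib_i/\|b_i\|$ to $y$, and repeat with the current weights. These charges are allowed, since $\frac12+\sum_{i\ge1}(i+1)^{-3}<1$.

A move lowers $\|x-y\|^2$ by at least $\tau_i^2$ and costs $27K^2\tau_i^2/\sigma^2$. Initially $\|x-y\|\le1$, so all moves together cost at most $27K^2/\sigma^2$. Tests with $\tau_i\ge1$ cannot succeed and are omitted, so the lists are finite. □

Taking $\sigma=\gamma/(4\sqrt\ell)$ gives $\varepsilon<\gamma$. By antisymmetry, only $j^*$ then survives the first discarding step. This proves $S(N,\gamma)\le N^{O(1/\gamma^2)}$.

We may now assume $D=\gamma^{-1}+(\ell/\gamma)^{2/3}<\gamma^{-2}$, so that $\ell<\gamma^{-2}$. Put $\lambda=\log(1/\gamma)\le\ell$, and set

$$A=\frac\lambda{D\ell},\qquad L=\lceil\log_2(16\ell)\rceil,\qquad\beta=\frac1{100\lambda},\qquad\delta=\frac AL,\qquad\sigma^2=2\beta\delta,$$

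$$a_i=\tfrac14(2-11\beta)^i,\qquad M_i=a_i+\log(1/\beta).$$

After the scaling step of level $i+1$, we have $\|2A_{i+1}d_j\|\le4\sqrt{AM_i}$. Also $\sum_{i<L}\sqrt{M_i}=O(\sqrt\ell)$. Hence every shift has norm at most $Z=C_1\sqrt{A\ell}$, for a constant $C_1\ge1$. Finally, set

$$\eta=\min\Big\{\frac\gamma{5400A},\ \frac1{32Z}\Big\},\qquad t=\Big\lceil\frac{24}{\eta\gamma}\Big\rceil.$$

Since $\gamma^2\le A\ell\le\lambda\gamma$, for small $\gamma$ we have

$$\varepsilon,\gamma\le Z,\qquad t\le25/(\eta\gamma),\qquad2t\le\gamma^{-3},\qquad L\le4\lambda.$$

After calibrating on $G$, the choice of $\sigma$ gives

$$|G_j(x+z_j)-G_j(y+z_j)|=\sigma|\xi_j|\,\|d_j\|\le\beta\xi_j^2+\tfrac\delta2\|d_j\|^2.\tag3$$

**Lemma 6** *Level $0$ uses at most $t$ rounds. Unless it halts, it returns a valid family with*

$$\sum_jp_j\exp\big(G_j(x+z_j)+A\|d_j\|^2\big)\le e^{-1/4}.$$

**Proof** Step 4 is reached only if $k\ne j^*$. If $j=j^*$ is in $U$, the value added to $G_j(x)$ is

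$$\eta\big(f_{jk}(x)-[s_j(x)-c_j]+[s_k(x)-c_k]-\gamma/2\big)\ge\eta(\gamma-\gamma/2-\gamma/2)=0.$$

This proves validity.

Let $\Phi_j=G_j(x+z_j)+2A\|d_j\|^2$. For $j\in U$, one round changes it by

$$\Delta_j=\eta\big(r_{jk}(x)+\langle z_j+4Ad_j,v_{jk}\rangle+c_j-c_k-\gamma/2\big)+2A\eta^2\|v_{jk}\|^2.$$

Antisymmetry gives $\mathbb E_js_j=0$, and hence $\mathbb E_jr_{jk}=\mathbb E_kr_{jk}=0$. The second identity implies that the offsets $c_k$ have mean zero. Since $\|v_{jk}\|\le3$,

$$\mathbb E_j\Delta_j\le\eta(c_k-c_k-\gamma/2)+18A\eta^2\le-\eta\gamma/4.$$

As $p(U)>1/2$, each round lowers $\sum_jp_j\Phi_j$ by at least $\eta\gamma/8$.

Next we bound each $\Phi_j$ from below. During the first $t$ rounds, $\|z_j+4Ad_j\|\le Y$, where $Y=Z+12A\eta t$. Thus $|c_j|\le3Y$, and (2) gives $|r_{jk}(x)|\le6\varepsilon$. Therefore

$$-\Delta_j\le\eta(6\varepsilon+9Y+\gamma/2)\le16\eta Z+2700A\eta/\gamma\le1.$$

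The same estimates show that selection can use $B=1/\eta$.

Let $\zeta_j$ be the largest value of $\beta\xi_j^2$ after any calibration in these rounds. By (1), $\sum_jp_je^{\zeta_j/\beta}\le2t$. Jensen's inequality gives

$$\sum_jp_je^{\zeta_j}\le(2t)^\beta\le e^{1/10},\qquad\sum_jp_j\zeta_j\le1/10.$$

By (3) and $\delta\le A$, a class that is in $U$ at the start of a round has $\Phi_j\ge-1-\zeta_j$. So every class has $\Phi_j\ge-2-\zeta_j$ throughout, and $\sum_jp_j\Phi_j\ge-2.1$. Completing $t$ rounds would make this sum at most $-3$. The loop therefore ends sooner.

On return, (3) shows that each removed class has $G_j(x+z_j)+A\|d_j\|^2\le-1+\zeta_j$. The other classes have $G_j=0$. The required sum is at most

$$p(U)+e^{-1}\big(1-p(U)+e^{1/10}-1\big)<0.73<e^{-1/4}.\qquad\square$$

**Lemma 7** *Unless it halts, level $i\le L$ returns a valid family with $\sum_jp_je^{H_j}\le e^{-a_i}$, where $H_j=G_j(x+z_j)+A_i\|d_j\|^2$.*

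**Proof** Lemma 6 is the case $i=0$. Consider level $i+1$. Nonnegative combinations preserve validity, so only the inequality needs proof.

Step 2 multiplies some of the $G_j$ by factors $\theta<1/2$. This replaces $H_j$ by

$$\theta H_j-\theta(1-\theta)A_i\|d_j\|^2\le\theta H_j-M_i,$$

and so raises $e^{H_j}$ by at most $e^{-M_i}$. From now on $G,d,H$ denote the scaled family. It satisfies $\sum_jp_je^{H_j}\le(1+\beta)e^{-a_i}$.

Fix the $\xi_j$ at the end of step 3. By (3),

$$H_j-\delta\|d_j\|^2-\beta\xi_j^2\le u_j\le H_j+\beta\xi_j^2.\tag4$$

Let $W=\sum_jp_je^{u_j}$. The right inequality, Jensen's inequality and (1) give

$$\sum_jp_je^{H_j}\ge W\sum_jp'_je^{-\beta\xi_j^2}\ge2^{-\beta}W.$$

The second call satisfies $\sum_jp'_je^{H'_j}\le e^{-a_i}$, where

$$H'_j=G'_j(x+z_j)+2A_{i+1}\langle d_j,d'_j\rangle+A_i\|d'_j\|^2.$$

Let $H_j^+$ be the level $i+1$ quantity for the returned family. Expanding $\|d_j+(1-\beta)d'_j\|^2$ and using (4),

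$$H_j^+\le H_j-\delta\|d_j\|^2+(1-\beta)H'_j\le u_j+\beta\xi_j^2+(1-\beta)H'_j.$$

Hölder's inequality under $p'$ now gives

$$\sum_jp_je^{H_j^+}\le W2^\beta e^{-(1-\beta)a_i}\le(1+\beta)4^\beta e^{-(2-\beta)a_i}\le e^{-a_{i+1}}.$$

The last step uses $1+\log4\le10a_i$. □

**Proof of the upper bound in Theorem 1**: Suppose level $L$ returns. It has uniform weights and zero shifts, so validity gives $\sum_jp_je^{H_j}\ge1/N$. But $a_L\ge4\ell(1-5.5\beta L)>\ell$, contradicting Lemma 7. The procedure therefore halts, with output $j^*$.

There are at most $2^Lt=O(\ell t)$ rounds and $O(\ell t)$ calibrations. Outside calibration, a round costs $O(\log(Nt))=O(\ell)$. Since $t=O(A/\gamma^2+Z/\gamma)$, the total cost is

$$O(\sigma^{-2}+\ell^2t)=\ell\cdot O\Big(\lambda D+\frac\lambda{D\gamma^2}+\frac\ell\gamma\sqrt{\frac\lambda D}\Big)=O(\ell\lambda D),$$

using $D\ge1/\gamma$ and $D^{3/2}\ge\ell/\gamma$. □

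### 6.2 The lower bounds

A tree partitions the whole space, so we may probe it with a random vector that lies far outside the unit ball. Conditional means of this vector will lie inside the ball.

Say that $X$ has *variance proxy* $\sigma^2$ if $\mathbb Ee^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. Given a probability vector $q^j$ on the classes other than $j$, put $F_j=\sum_kq^j_kf_{jk}$. Call class $j$ *blocked* if $F_j(X)\le\gamma$.

**Lemma 8** *Let $h\ge\ell$, and let $X$ have variance proxy $1/(4h)$. Suppose that, for every $j_0$ and every choice of the $q^j$, the probability that all $j\ne j_0$ are blocked is at most $e^{-h}$. Then any cover of the space by Borel convex sets, each meeting at most one region, has at least $e^h/2$ members. In particular, every correct tree has at least $e^h/2$ leaves.*

**Proof** A smaller cover has a member $Q$ with $P(X\in Q)>2e^{-h}$. Choose $j_0$ so that $Q$ misses $R_j$ for all $j\ne j_0$. Put $M=Ne^h$. Consider the laws on $Q$ with density at most $M$ relative to the law of $X$. Their means form a nonempty convex set $\mathcal B\subseteq Q$.

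For $m\in\mathcal B$, Jensen's inequality gives $e^{\langle u,m\rangle}\le Me^{\|u\|^2/(8h)}$. Taking $u=4hm$ yields $\|m\|^2\le(\log M)/(2h)\le1$.

For each $j\ne j_0$, it follows that $\min_{k\ne j}f_{jk}<\gamma$ on $\mathcal B$. The minimax theorem supplies $q^j$ with $F_j\le\gamma$ on $\mathcal B$. Then $P(X\in Q,\ F_j(X)>\gamma)<1/M$, since otherwise the mean of $X$ given this event would belong to $\mathcal B$. So all $j\ne j_0$ are blocked with probability greater than $2e^{-h}-N/M=e^{-h}$, a contradiction. □

All our systems will have $\theta_{jk}=0$, which gives the claim about finite samples. Take increasing finite samples that become dense in the regions $R'_j$ at margin $\gamma/2$, and suppose each is classified by a tree with at most $S$ leaves. Along a subsequence, the shapes and labels agree and the normalized coefficients converge. The closures of the nonempty open cells of the limit tree cover the space, and each meets the interior of at most one $R'_j$. That interior contains $\frac23R_j$. Dilating by $3/2$ gives a cover as in Lemma 8, so $S\ge e^h/2$.

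We use three probabilistic facts.

(a) If events $E_j$ depend on independent variables, and each variable affects at most two of them, then $P(\bigcap_jE_j)\le\prod_jP(E_j)^{1/2}$ (Finner [3]).

(b) A sum of independent variables in $[0,b]$ with total mean at most $\rho$ reaches $a>\rho$ with probability at most $(e\rho/a)^{a/b}$ (Chernoff).

(c) Let $\rho=N^{-1/8}$. If $Y$ is zero with probability $1-\rho$ and is otherwise a unit vector, then $Y-\mathbb EY$ has variance proxy $64/\ell$.

To check (c), put $V=\langle u,Y\rangle$. If $\|u\|\le\ell/16$, then

$$\log\mathbb Ee^{V-\mathbb EV}\le\mathbb E(e^V-1-V)\le\tfrac12\rho\|u\|^2e^{\|u\|}\le\tfrac12e^{-\ell/16}\|u\|^2\le32\|u\|^2/\ell.$$

Otherwise $V-\mathbb EV\le2\|u\|\le32\|u\|^2/\ell$.

**Proof of Theorem 2**: Use one coordinate $x_{jk}$ for each pair $j<k$, write $x_{kj}=-x_{jk}$, and let $f_{jk}=x_{jk}$. Put $h=N/20\ge\ell$. Let the coordinates of $X$ be independent centered Gaussians of variance $5/N$.

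Since $\|q^j\|^2\ge1/N$, the standard deviation of $F_j(X)$ is at least $1/N\ge\gamma$. So class $j$ is blocked with probability at most $0.85$. By (a), all $j\ne j_0$ are blocked with probability at most $0.85^{(N-1)/2}\le e^{-h}$. Apply Lemma 8. □

**Proof of the lower bound in Theorem 1**: Let $\rho=N^{-1/8}$. We use two systems.

*Case 1: $\ell\le\gamma^{-1/2}$.* Here $D\le2/\gamma$. Add a coordinate $x_j$ for each class to the previous system, and put

$$f_{jk}=(x_j-x_k+x_{jk})/2,\qquad h=\ell/(200\gamma).$$

Let $X_{jk}$ be centered Gaussian with variance $\sigma^2=1/(4h)=50\gamma/\ell$. Let $X_j=4\gamma(Y_j-\rho)$, where $Y_j$ is Bernoulli with mean $\rho$. All these variables are independent. By (c), $X$ has variance proxy $\sigma^2$ for small $\gamma$. We have

$$F_j(X)=2\gamma\Big(Y_j-\sum_kq^j_kY_k\Big)+\tfrac12\sigma\|q^j\|g_j,$$

where $g_j$ is a standard Gaussian depending only on the $X_{jk}$, $k\ne j$.

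If $\|q^j\|^2<\gamma$, the entries of $q^j$ larger than $4\gamma$ sum to at most $1/4$. Apply (b) to the other entries. Except with probability $N(4e\rho)^{1/(16\gamma)}$, every such $j$ has $\sum_kq^j_kY_k\le1/2$. Except with probability $\exp(-\Omega(N^{7/8}))$, at least $N^{7/8}/2$ classes $j\ne j_0$ have $Y_j=1$.

Condition on a value of $Y$ with both properties, and let $Y_j=1$. If $\|q^j\|^2<\gamma$, class $j$ is unblocked whenever $g_j>0$. Otherwise it is unblocked whenever $g_j>2\sqrt{\ell/50}$. Both events have probability at least $N^{-1/8}$ for large $N$. By (a), the total probability of blocking all $j\ne j_0$ is at most

$$N(4e\rho)^{1/(16\gamma)}+\exp(-\Omega(N^{7/8}))+\exp(-N^{3/4}/4).$$

As $\gamma\to0$, the first term is $\exp(-(1-o(1))\ell/(128\gamma))$. Also $h\le\ell\sqrt N$. The sum is therefore at most $e^{-h}$ for small $\gamma$, and Lemma 8 applies.

*Case 2: $\ell>\gamma^{-1/2}$.* Put

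$$\kappa=\max\{2,\lceil(\gamma^2\ell)^{-1/3}\rceil\},\qquad T=\Big\lfloor\min\Big\{\frac{\kappa\ell}{25},\ \frac1{205\kappa^2\gamma^2}\Big\}\Big\rfloor,\qquad h=\frac{T\ell}{20}.$$

For small $\gamma$, we have $T=\Theta(D)$, $T\ge40$, and $\kappa,T\le N^{1/100}$.

Give each class $j$ its own coordinates $(j,1),\dots,(j,\kappa)$. Color the ordered pairs of distinct classes by $\chi(j,k)\in\{1,\dots,\kappa\}$, and put

$$f_{jk}=(x_{j,\chi(j,k)}-x_{k,\chi(k,j)})/2.$$

Say that the coordinate $(k,\chi(k,j))$ *attacks* $j$. We choose $\chi$ so that any set of at most $2T$ coordinates with distinct owners leaves at least $N^{3/4}$ classes unattacked.

A uniformly random coloring has this property with positive probability. For a fixed set, the classes other than its owners are unattacked independently, each with probability at least $(1-1/\kappa)^{2T}\ge4^{-2T/\kappa}\ge N^{-1/8}$. So the set fails with probability $\exp(-\Omega(N^{7/8}))$, and there are at most $(N\kappa+1)^{2T}$ sets.

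Independently for each class, with probability $\rho$ switch *on* one of its coordinates, chosen uniformly. Let $Y$ be the resulting indicator vector, and put $X=4\kappa\gamma(Y-\mathbb EY)$. By (c), its variance proxy is $1024\kappa^2\gamma^2/\ell\le1/(4h)$. Moreover,

$$F_j(X)=2\kappa\gamma\Big(\sum_kq^j_kY_{j,\chi(j,k)}-\sum_kq^j_kY_{k,\chi(k,j)}\Big).$$

Some coordinate of $j$ has weight at least $1/\kappa$ in the first sum. Fix one and call it the *favorite* of $j$. If the favorite is on and $j$ is blocked, the second sum is at least $1/(2\kappa)$.

Call an attacker of $j$ *heavy* if its weight $q^j_k$ exceeds $1/(2\kappa T)$. Each class has fewer than $2\kappa T$ heavy attackers. By (b), except with probability $N(2e\kappa\rho)^T$, the other attackers contribute less than $1/(2\kappa)$ for every $j$. It remains to bound the probability of the following event $E$: every $j\ne j_0$ whose favorite is on has a heavy attacker that is on.

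Reveal coordinates of $Y$ one at a time, in $T$ stages of two searches each.

1. Choose $\lceil\sqrt N\rceil$ classes other than $j_0$ that have no revealed coordinate and are not attacked by any coordinate found to be on. Reveal their favorites until one is on.
2. Reveal the unrevealed heavy attackers of that class until one is on.

Stop if either search fails. At most $2T$ coordinates are ever found to be on, and they have distinct owners. At most $T(\lceil\sqrt N\rceil+2\kappa T)$ coordinates are revealed. By the property of $\chi$, the required classes always exist.

Given the past, the first search fails with probability at most $(1-\rho/\kappa)^{\sqrt N}\le\exp(-N^{1/3})$. An unrevealed coordinate is on with conditional probability at most $(\rho/\kappa)/(1-\rho)\le\rho$. So the second search succeeds with probability at most $2\kappa T\rho$. On $E$ the second search never fails, since all previously revealed attackers of the chosen class are off.

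Hence all $j\ne j_0$ are blocked with probability at most

$$N(2e\kappa\rho)^T+T\exp(-N^{1/3})+(2\kappa T\rho)^T\le3N^{1-T/10}\le e^{-h}.$$

Lemma 8 completes the proof. □

**Proof of Theorem 3**: Take $f_{jk}=x_{jk}$, and let $\nu$ be the centered Gaussian law with covariance $N^{-2}I$. Call $(x_{jk})_{k\ne j}$ *row $j$*. Let $\mu_j$ be the law obtained from $\nu$ by overwriting row $j$ with $\gamma\mathbf 1$, and let $\mu$ be the uniform mixture of the $\mu_j$, labeled by $j$.

Fix a leaf cell $Q$ with $\nu(Q)>0$, and call $j$ *exceptional* if $\mu_j(Q)<\nu(Q)/2$. Let $\varphi(z)$ be the probability of $Q$ when row $j$ is set to $z$. By Prékopa's theorem that marginals of log-concave functions are log-concave [10], the set $\{\varphi\ge\nu(Q)/2\}$ is convex.

If $j$ is exceptional, this set omits $\gamma\mathbf 1$, which has norm at most $1/(4N)$. It therefore misses an open halfspace of Gaussian measure greater than $0.4$. Conditioning $\nu$ on $Q$ at least halves the probability that row $j$ lies in that halfspace. By Pinsker's inequality, the conditional law of row $j$ has relative entropy at least $0.08$ with respect to its original law.

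Each coordinate belongs to two rows, and $\nu$ is a product measure. By Shearer's inequality, the relative entropies of the rows sum to at most $2\log(1/\nu(Q))$. So at most $25\log(1/\nu(Q))$ classes are exceptional. A tree with $S\le e^{N/100}$ leaves thus has error under $\mu$ at least

$$\sum_Q\frac{\nu(Q)}{2N}\Big(N-1-25\log\frac1{\nu(Q)}\Big)\ge\frac{N-1-25\log S}{2N}\ge\frac38-\frac1{2N}.$$

Under $\mu$, $\|x\|^2$ tends to $1/2$ in probability. Conditioning on the unit ball changes the error by $o(1)$ and puts every example in the region of its class. □
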